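\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\ip#1#2{\langle #1,#2\rangle}
\def\D{\mathbb D}
\def\T{\mathbb T}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cP{\mathcal P}

\title{\LARGE\bf How much can be gained by moving the points in Markov and covariance interpolation of relaxation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov and covariance interpolation with an input-to-state filter of order $n$ gives a stable model of degree at most $n-1$, and the poles of the filter can be moved to favour a frequency band. Here we determine how much can be gained in this way, for real filters and for relaxation systems whose modes fill a closed interval in $(-1,1)$ with a density bounded below. The error is found up to constant factors, in a weighted mean square sense, for every order and every filter. We also construct a second relaxation system that has exactly the same data and differs from the first by the same order of magnitude, so no other use of the data has a better worst-case rate. The best error exponent on a band is the value of an explicit energy minimization problem. For narrow bands it is asymptotically one half of the exponent reached by ordinary rational interpolation of the same degree.
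\end{abstract}

\section{INTRODUCTION}

Models that reproduce a segment of both the impulse response and the covariance sequence of a system go back to Mullis and Roberts \cite{MR} and Inouye \cite{In}. They became a model reduction tool under the name q-Markov COVER \cite{AS}, and more general interpolation conditions were studied in \cite{ABL}. Enqvist \cite{En} combined the input-to-state filters of Georgiou \cite{Ge} with a free input variance, and obtained from $n$ points a model of degree at most $n-1$ by solving one eigenvalue problem. An example in \cite{En} shows that moving the points improves the fit in a chosen frequency range, but their best location is left open. The related bounds that we know of concern other quantities, namely the total $\cH_2$ error at fixed points of the Steiglitz--McBride iteration \cite{RM} and the uncertainty of a spectrum given covariances alone \cite{KG}.

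Much more is known about ordinary rational interpolation of relaxation systems, which in approximation theory are called Markov functions \cite{GL,ST,BBL}. We borrow from that theory the use of orthogonal polynomials with varying weights. Weights containing the reversal of the polynomial itself occur in $\cH_2$ optimal approximation \cite{BSW}. The closest precedent for our result is the analysis of linearized Pad\'e approximants of orthogonal expansions \cite{GRS,ABY}, whose rates on a real interval are also governed by a modified equilibrium problem.

Here we consider relaxation systems whose modes have a density bounded below on a closed interval in $(-1,1)$, and arbitrary points in conjugate pairs. We prove that the smallest mean square error on a band, over all choices of $n$ points, is $e^{-\gamma n+o(n)}$ in norm, with an explicit $\gamma$. Ordinary interpolation gives stable models of the same degree with an exponent $\gamma_*$. On the whole circle both exponents equal $2L$, where $L$ is a conformal modulus, and on a band
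\[
\frac{\gamma_*-2L}{2}\;\le\;\gamma-2L\;\le\;\frac{\gamma_*-2L}{2-\operatorname{sech}2L}.
\]
For modes in $[-\frac12,\frac12]$, for instance, the best points recover between 50 and 53.4 percent of the gain $\gamma_*-2L$, whatever the band. The loss is caused by the data and cannot be repaired by another algorithm: for every filter we construct a second system with the same data whose distance from the first is of the order of the error.

\section{Problem formulation}

Let $\D$ be the open unit disc, $\T$ the unit circle and $m$ normalized arc length. The norm and inner product of $L_2(m)$ are $\|\cdot\|$ and $\ip\cdot\cdot$, and $\|f\|_E^2=\int_E|f|^2dm$. A function is \emph{real} if $f(\bar z)=\overline{f(z)}$. A set or measure is \emph{symmetric} if it is invariant under conjugation. The real polynomials of degree at most $j$ form the space $\cP_j$.

\subsection{The Markov and covariance interpolant}

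A \emph{real filter} of order $n\ge2$ is $G(z)=(I-zA)^{-1}B$, where $(A,B)$ is a real, reachable, single-input pair and $A$ has eigenvalues $p_1,\dots,p_n\in\D$. These are the interpolation points, and every symmetric multiset occurs. Put $r=n-1$ and
\[
q(z)=\prod_{j=1}^n(1-p_jz),\qquad \theta(z)=\frac{z^nq(1/z)}{q(z)} .
\]
The entries of $G$ span $\cK=\cH_2\ominus\theta\cH_2$, which consists of the polynomials of degree at most $r$ divided by $q$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections of $\cH_2$ onto $\cK$ and $\theta\cH_2$.

The \emph{data} of a real nonzero system $F\in\cH_2$ are its state-Markov vector and its state covariance for unit white noise,
\[
H=\int G\bar F\,dm,\qquad \Sigma=\int G|F|^2G^*\,dm .
\]
To know $H$ is to know $F$ modulo $\theta\cH_2$, and to know $\Sigma$ is to know $\|fF\|$ for all $f\in\cK$.

For $a=\xi G$, the two quadratic forms in the generalized eigenvalue problem of \cite{En} are $\|aF\|^2$ and $\|\Pi(aF)\|^2$. The model of \cite{En} is therefore
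\begin{equation}\label{W}
W=\frac{\Pi(aF)}{a},
\end{equation}
where $a\in\cK$ maximizes $\|\Pi(aF)\|/\|aF\|$. If the maximum is $\varrho>0$, the input variance of the model is $\varrho^{-2}$. Both forms have real matrices, so $a$ may be taken real. The next lemma holds also for degenerate data, where $a$ may vanish on $\T$.

\begin{lemma}\label{lem:W}
The function $W$ belongs to $F+\theta\cH_2$, does not depend on the maximizer, and satisfies
\begin{equation}\label{two}
\|f(F-W)\|\le2\|\Pi^\perp(fF)\|,\qquad f\in\cK .
\end{equation}
\end{lemma}

\begin{proof}
By spectral factorization, the weights $w=|f|^2$ with $f\in\cK$ and $\|f\|=1$ form a compact convex set. For $V\in F+\theta\cH_2$ let
\[
\Psi(w,V)=\int w\,(|V|^2-\varrho^2|F|^2)\,dm .
\]
Given $w$ and $\epsilon>0$, write $w+\epsilon|q|^{-2}=|f|^2$ with $f\in\cK$ zero-free in $\overline\D$. Then $V=\Pi(fF)/f$ is admissible and $\Psi(w,V)\le\epsilon\|F/q\|^2$. Since $\Psi$ is affine in $w$ and convex in $V$, the minimax theorem \cite{Si} gives $\inf_V\max_w\Psi\le0$. The infimum is attained, because $\max_w\Psi$ is convex, continuous and coercive. Hence some admissible $V$ has $\|fV\|\le\varrho\|fF\|$ for all $f\in\cK$.

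Note that $\Pi(fV)=\Pi(fF)$. For any maximizer $a$,
\[
\varrho\|aF\|=\|\Pi(aV)\|\le\|aV\|\le\varrho\|aF\|,
\]
so $aV=\Pi(aF)$ and $V=W$. As $\varrho\le1$, we get $\|\Pi^\perp(fW)\|\le\|\Pi^\perp(fF)\|$, which implies (\ref{two}).
\end{proof}

\subsection{Relaxation systems and warped frequency}

Fix $S=[\alpha,\beta]$ with $-1<\alpha<\beta<1$. From now on
\begin{equation}\label{F}
F(z)=d+\int_S\frac{z\,d\mu(t)}{1-tz},\qquad d\mu\ge c_0\,dt \ \text{ on } S,
\end{equation}
where $d\in\mathbb R$, $c_0>0$ and $\mu$ is a finite measure. The impulse response of such a \emph{relaxation system} is, apart from the direct term, a positive mixture of exponentials.

The letters $c$ and $C$ denote positive constants depending only on $S$, $c_0$ and an upper bound for $\mu(S)$. They never depend on $n$ or on the filter. The same applies to $O(\cdot)$, and to $f\asymp g$, which means $cg\le f\le Cg$. In an estimate that holds \emph{locally} in a domain, they also depend on the compact subset considered.

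For $Q\in\cP_r$ write $Q^\#(z)=z^rQ(1/z)$ and
\[
(TQ)(z)=\int\frac{Q(t)}{q(t)}\,\frac{d\mu(t)}{1-tz}.
\]

\begin{lemma}\label{lem:T}
For $Q\in\cP_r$ and real $f\in\cH_2$,
\[
\Pi^\perp(FQ^\#/q)=\theta\,TQ,\qquad \ip{TQ}{f}=\int Qf\,\frac{d\mu}{q}.
\]
\end{lemma}

\begin{proof}
For $t\in S$ write $Q(z)-q(z)Q(t)/q(t)=(z-t)R(z)$ with $R\in\cP_r$. Replacing $z$ by $1/z$ gives
\[
\frac{z}{1-tz}\,\frac{Q^\#}{q}-\frac{\theta}{1-tz}\,\frac{Q(t)}{q(t)}=\frac{R^\#}{q}\in\cK .
\]
Integration yields the first formula. The second follows from $\ip{(1-tz)^{-1}}{f}=f(t)$.
\end{proof}

Map $\D\setminus S$ conformally onto an annulus $e^{-L}<|\zeta|<1$ so that $\zeta(1)=1$, and write $\zeta=e^{-\tau+ix}$. Then $\tau=0$ on $\T$ and $\tau=L$ on $S$, and conjugation changes the sign of $x$. We use the \emph{warped frequency} $x$ as the coordinate on $\T$. For a measure $\lambda$ on $\T$, put $\lambda_j=\int\cos jx\,d\lambda$.

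The cosine coefficients of a harmonic function in the annulus solve $\phi''=j^2\phi$ in the variable $\tau$. If the function vanishes on $S$, the $j$th coefficient is a multiple of $\sinh j(L-\tau)$, or of $L-\tau$ when $j=0$. If the function is harmonic in all of $\D$ and even in $x$, its normal derivative vanishes on $S$, and the coefficient is a multiple of $\cosh j(L-\tau)$.

The error will be described by the kernel $k(x)=\sum_{j\ge0}\kappa_j\cos jx$, where
\begin{equation}\label{kappa}
\kappa_0=2L,\qquad \kappa_j=\frac{2\sinh 2jL}{j\,(2\cosh 2jL-1)}\quad(j\ge1).
\end{equation}
Since $\kappa_j-1/j$ decays exponentially, $k(x)+\log|2\sin(x/2)|$ is smooth. The appendix shows that $k$ is positive and convex on $(0,2\pi)$. Let $U^\lambda(x)=\int k(x-x')\,d\lambda(x')$. The \emph{potential of the filter} is
\begin{equation}\label{U}
U=U^\nu,\qquad d\nu=\sum_{j=1}^n\frac{1-|p_j|^2}{|z-p_j|^2}\,dm .
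\end{equation}

\section{The error for a given filter}

We first express the error through one polynomial, and then determine the size of that polynomial.

Let $v=v(z)$ map $\overline{\mathbb C}\setminus S$ onto $\D$ according to
\[
z=\frac{\alpha+\beta}2+\frac{\beta-\alpha}4\Big(v+\frac1v\Big).
\]
Let $z_1,\dots,z_{2r+1}$ be a symmetric multiset in $\D$, and let $\Omega$ be a positive multiple of $\prod(1-z_jz)$. Then $\Omega>0$ on $S$ and
\[
\Omega(z)=h(v)h(1/v),\qquad h(v)=h(0)\prod(1-v_jv),
\]
where $h(0)>0$ and $v_j=v(1/z_j)$. Note that $|v_j|\le1-c$. Put $\|R\|_\Omega^2=\int R^2d\mu/\Omega$, and let $P$ be the orthonormal polynomial of degree $r$ for this norm. Its zeros lie in $S$. The following estimate is of classical Bernstein--Szeg\H{o} type; compare \cite{BBL}.

\begin{lemma}\label{lem:P}
Let $Y=v^rP/h(v)$. Locally in $\overline{\mathbb C}\setminus S$ we have $|Y|\asymp1$ and
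\begin{equation}\label{RP}
|v^{j-r}R/P|\le C\|R\|_\Omega,\qquad R\in\cP_j .
\end{equation}
\end{lemma}

\begin{proof}
As a function of $v$, $f=v^jR/h(v)$ is analytic in $\overline\D$, and $|f|^2=R^2/\Omega$ for $|v|=1$. Since $d\mu\ge c_0dt$, the $\cH_2$ norm of $(1-v^2)f$ is at most $C\|R\|_\Omega$. Thus $|f|\le C\|R\|_\Omega$ locally, and it remains to bound $|Y|$ from below.

One of the $v_j$, say $v_1$, is real. Let $h_1=h/(1-v_1v)$ and
\[
R=v^{-r}h_1(v)+v^rh_1(1/v)\in\cP_r .
\]
On $S$ we have $R^2\le C\Omega$, so $\|R\|_\Omega\le C$. The number $(R/P)(\infty)$ is the coefficient of $P$ in the orthonormal expansion of $R$, and is therefore bounded by $C$. At $z=\infty$ we also have $v^rR/h=1+\prod_{j\ge2}v_j\ge c$. Hence $|Y(\infty)|\ge c$. As $Y$ is zero-free and locally bounded, Harnack's inequality finishes the proof.
\end{proof}

For a given filter we can arrange that
\begin{equation}\label{self}
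\Omega=qP^\# .
\end{equation}
Indeed, send $t_1\le\dots\le t_r$ in $S$ to the ordered zeros of the orthogonal polynomial of degree $r$ for $d\mu/(q\prod(1-t_jt))$. This continuous map has a fixed point by Brouwer's theorem. A positive multiple $P$ of $\prod(z-t_j)$ then satisfies $\int P^2d\mu/(qP^\#)=1$. We keep this $P$ for the rest of the section.

\begin{lemma}\label{lem:err}
If $E\subset\T$ and $m(E)\ge\delta>0$, then
\[
c_\delta\le\|(F-W)P/q\|_E\le C,
\]
where $c_\delta>0$ may also depend on $\delta$.
\end{lemma}

\begin{proof}
The expression
\[
\frac{P^\#(t)P^\#(z)-P(t)P(z)}{1-tz}
\]
is a polynomial of degree less than $r$ in each variable. Integrating it against $Q(t)\,d\mu/\Omega$, with $Q\in\cP_r$, gives a polynomial $N_Q\in\cP_{r-1}$ such that
\begin{equation}\label{split}
TQ=\frac{P\psi_Q+N_Q}{P^\#},\qquad
\psi_Q(z)=\int\frac{QP}{1-tz}\,\frac{d\mu}{\Omega}.
\end{equation}
Clearly $|\psi_Q|\le C\|Q\|_\Omega$ in a fixed neighbourhood of $\overline\D$. By orthogonality $N_P=0$, so $\|TP\|\le C$. The upper bound now follows from (\ref{two}) with $f=P^\#/q$.

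For the lower bound, Lemma~\ref{lem:T} and (\ref{RP}) give
\[
\|Q\|_\Omega^2=\ip{TQ}{Q/P^\#}\le C\|TQ\|\,\|Q\|_\Omega .
\]
Write the maximizer in (\ref{W}) as $a=Q^\#/q$, scaled so that $\|TQ\|=1$. Then $\|Q\|_\Omega\le C$. Moreover $Q$ minimizes $\|TQ\|/\|FQ/q\|$ over $\cP_r$. If $s$ is the minimum, then for all $R\in\cP_r$
\[
\ip{TQ}{TR}=s^2\ip{FQ/q}{FR/q}.
\]
Since $s\|FQ/q\|=1$ and $s\le\|TP\|/\|FP/q\|$, it follows that
\[
|\ip{TQ}{TR}|\le C\,\frac{\|FR/q\|}{\|FP/q\|}\le C\|R\|_\Omega,
\]
where (\ref{RP}) was used again. Take $R=N_Q$. By Lemma~\ref{lem:T} and (\ref{split}),
\[
\ip{TQ}{TN_Q}=\|N_Q\|_\Omega^2+\int N_QP\psi_Q\,\frac{d\mu}{\Omega},
\]
and the integral is at most $C\|N_Q\|_\Omega$ in modulus. Hence $\|N_Q\|_\Omega\le C$.

It follows that $\chi=\psi_Q+N_Q/P$ is analytic and bounded by $C$ in a fixed annulus around $\T$. On $\T$ we have $|\chi|=|TQ|$, so $\|\chi\|=1$. All functions with these properties satisfy $\|\chi\|_E\ge c_\delta$. Otherwise Montel's theorem would give an analytic limit of norm one with arbitrarily small norm on sets of measure at least $\delta$, although it has finitely many zeros on $\T$.

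Finally, $a(F-W)=\theta\,TQ$. Almost everywhere on $\T$ we therefore have
\[
|F-W|\,|P/q|=|\chi|\,|P/Q|\ge c|\chi|,
\]
by (\ref{RP}).
\end{proof}

The next construction shows that the data leave an uncertainty of the same size.

\begin{lemma}\label{lem:twin}
There is a relaxation system $\tilde F$, with measure $\mu/2\le\tilde\mu\le3\mu/2$, which has the same $H$ and $\Sigma$ as $F$ and satisfies $|F-\tilde F|\asymp|q/P|$ on $\T$.
\end{lemma}

\begin{proof}
\emph{Matching $H$.} For $R\in\cP_n$ put $N(z)=z^nR(1/z)$ and $[R]=\max_S|R/P^\#|$. The real function
\[
\hat D=v^{2n}qR/h(v)^2
\]
is analytic in $\overline{\mathbb C}\setminus S$. It is continuous up to each side of $S$, where its modulus is $|R/P^\#|$. By Cauchy's formula,
\[
D(z):=\hat D(1/z)=\hat D(\infty)+\int_S\frac{z\,\phi_R(t)\,dt}{1-tz},
\]
with $\phi_R$ real-valued, linear in $R$, and bounded by $[R]/\pi$. If $[R]\le c_0$, the measure of $\tilde F=F+D$ thus lies between $\mu/2$ and $3\mu/2$. Substituting $h=v^rP/Y$ gives
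\begin{equation}\label{De}
D=\theta\,y\,\frac{qN}{(P^\#)^2},\qquad y(z)=\Big(\frac{v(1/z)Y(1/z)}{z}\Big)^2 .
\end{equation}
The function $y$ is analytic with $|y|\asymp1$ on $\overline\D$, and it is positive on $S$. In particular $D\in\theta\cH_2$, so $H$ is unchanged.

\emph{Matching $\Sigma$.} The covariances are real symmetric matrices, so it suffices to test with $f=Q^\#/q$, $Q\in\cP_r$. Lemma~\ref{lem:T}, applied to $2F+D$, gives
\[
\|f\tilde F\|^2-\|fF\|^2=\ip{f(2F+D)}{fD}=\int QQ^\#N\,d\omega_R,
\]
where
\[
d\omega_R=\frac{y\,(2\,d\mu+\phi_R\,dt)}{\Omega P^\#}\asymp\frac{d\mu}{\Omega P^\#}.
\]
The product $QQ^\#$ belongs to the $n$-dimensional space $\mathcal X$ of all $X\in\cP_{2r}$ with $X(t)=t^{2r}X(1/t)$. So it is enough to achieve
\begin{equation}\label{orth}
\int XN\,d\omega_R=0,\qquad X\in\mathcal X .
\end{equation}

Freeze the measure at $\omega_{R_0}$, where $[R_0]\le c_0$. Then (\ref{orth}) consists of $n$ homogeneous linear equations for $N\in\cP_n$ and has a nonzero solution. Every such solution changes sign $n$ times in $S$. Indeed, if it changed sign only at $s_1,\dots,s_l$ with $l\le r$, then
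\[
X=(1+t^2)^{r-l}\prod_{j=1}^l(t-s_j)(1-s_jt)\in\mathcal X
\]
would make $XN$ of one sign. All nonzero solutions therefore have degree exactly $n$. Hence there is a unique monic solution, and it depends continuously on $R_0$. Multiply it by a positive number so that its reversal $R$ has $[R]=c_0$. By Brouwer's theorem the map $R_0\mapsto R$ has a fixed point, and this solves (\ref{orth}).

\emph{The size of $D$.} The polynomial $Z=NP^\#+RP$ satisfies $Z(t)=t^{2r+1}Z(1/t)$. It thus vanishes at $-1$, and $Z/(1+t)\in\mathcal X$. With this choice, (\ref{orth}) reads
\[
\int\Big(N^2+NP\,\frac{R}{P^\#}\Big)\frac{P^\#\,d\omega_R}{1+t}=0 .
\]
The Cauchy--Schwarz inequality gives $\|N\|_\Omega\le C$. By (\ref{RP}), $vN/P$ is locally bounded in $\overline{\mathbb C}\setminus S$. It has no zeros there, since all $n$ zeros of $N$ lie in $S$. Its value at $1/t$ is
\[
\frac{v(1/t)}{t}\,\frac{R(t)}{P^\#(t)},
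\]
which has modulus at least $c$ for some $t\in S$, because $[R]=c_0$. Harnack's inequality gives $|N/P|\asymp1$ on $\T$, and (\ref{De}) yields $|D|\asymp|q/P|$.
\end{proof}

\begin{lemma}\label{lem:U}
On $\T$ we have $\log|P/q|=U+O(1)$.
\end{lemma}

\begin{proof}
Let
\[
u=\log\Big|\frac{P^\#}{q}\Big|,\quad b=\log\Big|\frac{P^\#}{P}\Big|,\quad
w=\log\Big|\frac{v^{2r}\Omega}{h(v)^2}\Big| .
\]
These functions are even in $x$ and harmonic for $0\le\tau<L$. Furthermore, $u$ is harmonic in $\D$, $b$ vanishes on $\T$, and $w$ vanishes on $S$. Hence
\begin{align*}
u&=\sum_{j\ge0}u_j\,\frac{\cosh j(L-\tau)}{\cosh jL}\cos jx,\\
b&=b_0\tau+\sum_{j\ge1}b_j\sinh j\tau\,\cos jx .
\end{align*}

By (\ref{self}), $u-2b+w=2\log|Y|$. Lemma~\ref{lem:P} shows that the $j$th cosine coefficient $\epsilon_j(\tau)$ of this function is $O(1)$ at $\tau=0$ and $\tau=L/2$, uniformly in $j$. Since $\epsilon_j''=j^2\epsilon_j$,
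\[
\epsilon_j(L)=2\cosh(jL/2)\,\epsilon_j(L/2)-\epsilon_j(0)=O(e^{jL/2}).
\]
The function $w$ contributes nothing at $\tau=L$, so
\begin{equation}\label{inner}
u_0=2Lb_0+O(1),\qquad b_j=\frac{u_j}{\sinh 2jL}+O(e^{-jL/2}).
\end{equation}

A second relation comes from $2u-b=\log|PP^\#|-2\log|q|$. The function $|PP^\#/z^r|$ is invariant under reflection in $\T$, so the first term has radial derivative $r$ on $\T$. Direct differentiation shows that the second term has radial derivative $d\nu/dm-n$. By conformal invariance of the flux,
\[
-\partial_\tau(2u-b)\big|_{\tau=0}\,\frac{dx}{2\pi}=d\nu-dm .
\]
Therefore $b_0=r$ and $j(u_j\tanh jL+b_j/2)=\nu_j-m_j$ for $j\ge1$. Because
\[
j\Big(\tanh jL+\frac1{2\sinh2jL}\Big)=\frac1{\kappa_j},
\]
we obtain from (\ref{inner}) that $u_0=\kappa_0n+O(1)$ and
\[
u_j=\kappa_j\nu_j-\kappa_jm_j+O(e^{-jL/2}).
\]
The last two terms are summable, as $m$ has a fixed smooth density in $x$. On $\T$ we have $u=\log|P/q|$ and $U=\sum\kappa_j\nu_j\cos jx$, which proves the claim.
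\end{proof}

\begin{theorem}\label{th:main}
Let $F$ satisfy (\ref{F}). Take any real filter of any order $n\ge2$, with potential $U$ given by (\ref{U}).
\begin{enumerate}
\item For every measurable $E\subset\T$ with $m(E)\ge\delta>0$, the model (\ref{W}) satisfies
\[
c_\delta\le\|e^U(F-W)\|_E\le C .
\]
\item There is a relaxation system $\tilde F$, with $\mu/2\le\tilde\mu\le3\mu/2$ and the same data as $F$, such that
\[
|F-\tilde F|\asymp e^{-U}\quad\text{on }\T .
\]
\end{enumerate}
The constants do not depend on $n$ or on the filter.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:err}, \ref{lem:twin} and \ref{lem:U}.
\end{proof}

\begin{remark}\label{rem}
Any procedure that sees only the data returns the same model for $F$ and $\tilde F$, and so misses one of them by at least half their distance. The upper bound in part 1 is uniform over all systems with $\mu/2\le\tilde\mu\le3\mu/2$. On this class, and in the norm $\|e^U\cdot\|_E$, the method of \cite{En} is thus worst-case optimal up to a constant.

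Choosing the points successively from earlier data does not avoid the lower bound, since $F$ and $\tilde F$ also agree on the data of every subset of the points. For the same reason the lower bound applies to a complex filter, once the missing conjugate points have been added and counted.
\end{remark}

\section{The best interpolation points}

The mean of $U$ over $x$ is $2Ln$ for every filter, so moving the points can only redistribute the accuracy. We now find the best distribution.

A \emph{band} is a symmetric finite union $J\subset\T$ of closed arcs of positive length. Define
\begin{equation}\label{gamma}
\gamma=\min_\lambda\sum_{j\ge0}\kappa_j\lambda_j^2,\qquad
\gamma_*=\min_\lambda\sum_{j\ge0}\kappa_j^*\lambda_j^2,
\end{equation}
where $\lambda$ runs over the symmetric probability measures on $J$ and
\[
\kappa_0^*=2L,\qquad \kappa_j^*=\frac{2\tanh2jL}{j}\quad(j\ge1).
\]

\begin{lemma}\label{lem:eq}
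The minimum $\gamma$ is attained by a unique measure $\lambda^J$. It has no atoms, and $U^{\lambda^J}\le\gamma$ on $\T$ with equality on $J$.
\end{lemma}

\begin{proof}
By the appendix, the energy $\int U^\lambda d\lambda$ of a probability measure is $\sum\kappa_j|\int e^{ijx}d\lambda|^2$. This is weakly lower semicontinuous and strictly convex. It therefore has a unique minimizer among all probability measures on $J$. The minimizer is symmetric by uniqueness, and it has no atoms because $k(0)=\infty$.

Frostman's variational argument \cite[Sec.~I.1]{SaT} shows that its potential is at least $\gamma$ almost everywhere on $J$ and at most $\gamma$ on the support. The potential is convex on the closure of each arc complementary to the support, so it is at most $\gamma$ everywhere.

The logarithmic singularity of $k$ gives $\eta^{-1}\int_0^\eta k(x\pm s)\,ds\le k(x)+C$ for $0<\eta\le1$. By dominated convergence, the potential at any point is the limit of its averages on either side. It thus equals $\gamma$ at every point of $J$.
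\end{proof}

The number $\gamma_*$ is the exponent reached by ordinary interpolation. This is classical \cite{GL,ST}, and we include the argument to obtain it in the form (\ref{gamma}).

\begin{lemma}\label{lem:pade}
There are real stable rational functions $V_n$ of degree at most $n-1$, each interpolating $F$ at $2n-1$ points of $\D$, such that $\max_J|F-V_n|\le e^{-\gamma_*n+o(n)}$.
\end{lemma}

\begin{proof}
Let $z_j$, $\Omega$ and $P$ be as in Lemma~\ref{lem:P}, without the condition (\ref{self}). Define $V_n$ by
\[
(F-V_n)(1/z)=\frac{\Omega(z)}{P(z)}\int\frac{P(t)}{z-t}\,\frac{d\mu}{\Omega}.
\]
By orthogonality the integral equals $P(z)^{-1}\int P^2(z-t)^{-1}d\mu/\Omega$. The function $P(z)V_n(1/z)$ is a polynomial, since $z-t$ divides $P(z)\Omega(t)-\Omega(z)P(t)$, and it grows at most like $z^r$. So $V_n$ is stable, has degree at most $r$, and interpolates at the $z_j$. On $\T$, Lemma~\ref{lem:P} gives
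\[
|F-V_n|\le C\Big|\frac{\Omega}{P^2}\Big|\le C\prod_j\Big|\frac{v-v_j}{1-v_jv}\Big|
=Ce^{-\sum g(z,1/z_j)},
\]
where $g$ is the Green function of $\overline{\mathbb C}\setminus S$.

The Green equilibrium measure of $J$ is symmetric, and its potential equals its energy on $J$ \cite[Sec.~II.5]{SaT}. Let the normalized counting measures of the $z_j$ tend to it. By lower semicontinuity of $g$, the error exponent is then at least twice that energy.

It remains to compute the Green potential $\sum g_j\cos jx$, on $\T$, of a symmetric probability measure $\lambda$. To identify the kernel we may assume that $\lambda$ is smooth. Inside $\T$ the potential vanishes on $S$, and the reflection of its exterior part is harmonic in $\D$. The jump of its normal derivative across $\T$ is $2\pi\lambda$, so $g_0=L$ and
\[
j(\coth jL+\tanh jL)\,g_j=2\lambda_j .
\]
Twice the energy is therefore $\sum\kappa_j^*\lambda_j^2$.
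\end{proof}

\begin{theorem}\label{th:band}
Let $F$ satisfy (\ref{F}) and let $J$ be a band.
\begin{enumerate}
\item With the infimum taken over all real filters of order $n$,
\[
\lim_{n\to\infty}\big(\inf\|F-W\|_J\big)^{1/n}=e^{-\gamma}.
\]
This rate is attained whenever the normalized counting measures of the points tend weakly to $\lambda^J$.
\item For each $\epsilon>0$ there is $c'>0$ such that, for every $n$ and every real filter of order $n$, the system $\tilde F$ of Theorem~\ref{th:main} satisfies
\[
\|F-\tilde F\|_J\ge c'e^{-(\gamma+\epsilon)n}.
\]
Moreover, $\max_J|F-\tilde F|\ge ce^{-\gamma n}$.
\item The exponents satisfy $0<2\gamma-\gamma_*\le C$ and
\[
\frac{\gamma_*-2L}{2}\le\gamma-2L\le\frac{\gamma_*-2L}{2-\operatorname{sech}2L}.
\]
In particular, $\gamma/\gamma_*\to1/2$ when $J$ shrinks to a point or to a conjugate pair of points.
\end{enumerate}
\end{theorem}

\begin{proof}
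Fix $\epsilon>0$. Convolve $\lambda^J$ with the uniform distribution on $[-\eta,\eta]$, restrict to $J$, and normalize. The resulting measure $\lambda'$ has a bounded density. Since $\lambda^J$ has no atoms, the mass lost in the restriction tends to zero with $\eta$. As $k>0$, Lemma~\ref{lem:eq} gives $U^{\lambda'}\le\gamma+\epsilon/2$ for small $\eta$. For every filter,
\[
\int U\,d\lambda'=\int U^{\lambda'}d\nu\le n(\gamma+\epsilon/2).
\]
Since $U>0$, the set $E=\{x\in J: U\le n(\gamma+\epsilon)\}$ has $\lambda'(E)\ge\epsilon/(2\gamma+2\epsilon)$. Hence $m(E)$ is bounded below independently of $n$ and of the filter. Theorem~\ref{th:main} now bounds both $\|F-W\|_J$ and $\|F-\tilde F\|_J$ from below by $c'e^{-(\gamma+\epsilon)n}$. In the same way $\min_JU\le\int U\,d\lambda^J\le\gamma n$, which completes part 2.

If the normalized counting measures of the points tend to $\lambda^J$, then so does $\nu/n$. Lower semicontinuity of $k$ and Lemma~\ref{lem:eq} give $\liminf n^{-1}\min_JU\ge\gamma$. Since $\|F-W\|_J\le C\max_Je^{-U}$, part 1 follows.

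For $j\ge1$ we have
\[
\kappa_j=\frac{\kappa_j^*}{2-\operatorname{sech}2jL}.
\]
This gives the displayed inequalities in part 3. It also shows that the numbers $2\kappa_j-\kappa_j^*$ are positive and summable, which bounds $2\gamma-\gamma_*$. Finally, $\gamma\to\infty$ when $J$ shrinks to one or two points, because $k(x)\to\infty$ as $x\to0$.
\end{proof}

The proof of Lemma~\ref{lem:twin} explains the factor one half. The difference $F-\tilde F$ has $2n$ zeros in the disc. The Markov data put $n$ of them at the chosen points. The covariance data put the other $n$ on $S$, wherever the points are. In ordinary interpolation all the zeros of the error can be moved towards the band.

\section{Model reduction example}

Let $S=[-\frac12,\frac12]$ and $d\mu=dt$, so that
\[
F(z)=\log\frac{2+z}{2-z}.
\]
Formula (\ref{L}) below gives $L\approx1.3783$ and $1/(2-\operatorname{sech}2L)\approx0.5338$. On every band, the best points thus give between 50 and 53.4 percent of the gain in exponent offered by Lemma~\ref{lem:pade}.

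Consider the low-pass band $|x|\le\delta$, whose minimal logarithmic energy is $\ell=-\log\sin(\delta/2)$. The numbers $\kappa_j-1/j$ and $2/j-\kappa_j^*$ are positive here, and their sums over $j\ge1$ are below $0.062$ and $0.017$. Therefore
\begin{align*}
2L+\ell&\le\gamma\le2L+\ell+0.062,\\
2L+2\ell-0.017&\le\gamma_*\le2L+2\ell .
\end{align*}
The table lists the exponents divided by $\log10$, that is, the asymptotic number of correct decimals per state.

\begin{center}
\begin{tabular}{l|cccc}
$\sin(\delta/2)$ & $1$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$\\ \hline
Markov and covariance & 1.2 & 2.2 & 3.2 & 4.2\\
Ordinary interpolation & 1.2 & 3.2 & 5.2 & 7.2
\end{tabular}
\end{center}

\section{Formulas for placing the points}

The exponents depend on the system only through $S$. The domain $\D\setminus S$ is a M\"obius image of the Gr\"otzsch ring, so
\begin{equation}\label{L}
L=\frac\pi2\,\frac{\mathrm K(\sqrt{1-s^2})}{\mathrm K(s)},\qquad s=\frac{\beta-\alpha}{1-\alpha\beta},
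\end{equation}
where $\mathrm K(s)$ is the complete elliptic integral of the first kind with modulus $s$. The warped frequency of $z=e^{i\varphi}$ is determined by $x(0)=0$, $x(\pi)=\pi$ and
\[
\frac{dx}{d\varphi}=\frac{\text{const}}{|1-\alpha e^{i\varphi}|\,|1-\beta e^{i\varphi}|}.
\]

For the whole circle, points that are equally spaced in $x$ and whose radii tend to one give the best exponent. For the band $|x|\le\delta$ one may take radii tending to one and
\[
\sin\frac{x_j}2=\sin\frac\delta2\,\cos\frac{(2j-1)\pi}{2n},\qquad j=1,\dots,n .
\]
These points follow the logarithmic equilibrium measure of the arc. With $\Delta=\sum_{j\ge1}|\kappa_j-1/j|$, they give an exponent of at least $2L+\ell-\Delta$, while $\gamma\le2L+\ell+\Delta$.

\section{Conclusions and future work}

For the relaxation systems (\ref{F}) and real filters, the method of \cite{En} makes worst-case optimal use of its data, up to a constant factor in the weighted norm of Theorem~\ref{th:main}. Moving the points improves the error exponent on a band from $2L$ to exactly $\gamma$. On narrow bands, asymptotically twice as many states are still needed as with ordinary interpolation.

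The upper bounds for $W$ are in the mean square sense, and we have not excluded narrow peaks in its error. The proofs also rely on the positivity of $d\mu/q$. Exact rates for resonant systems, such as the CD player in \cite{En}, and for points that do not come in conjugate pairs remain open.

\appendix

We show that $k$ is positive and convex. Below, $l$ runs over the positive integers coprime to $6$. Hadamard's factorization gives
\[
2\cosh y-1=\prod_l\Big(1+\frac{9y^2}{\pi^2l^2}\Big).
\]
Take the logarithmic derivative, divide by $y$, and put $y=2jL$, or let $y\to0$. With $s_l=\pi l/(6L)$, the result is
\[
\kappa_j=\frac1L\sum_l\frac1{j^2+s_l^2}\quad(j\ge1),\qquad
\kappa_0=\frac1L\sum_l\frac1{2s_l^2}.
\]
For $s>0$ and $0\le x\le2\pi$,
\[
\frac1{2s^2}+\sum_{j\ge1}\frac{\cos jx}{j^2+s^2}=\frac{\pi\cosh s(\pi-x)}{2s\sinh\pi s}.
\]
These functions are positive, and for $s=s_l$ their means are summable. Their sum therefore converges in $L_1$, and comparison of Fourier coefficients gives
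\[
k(x)=\sum_l\frac3l\,\frac{\cosh s_l(\pi-x)}{\sinh\pi s_l},\qquad0<x<2\pi .
\]
Every term is positive and convex. Every term also has an absolutely convergent cosine series with positive coefficients, so the energy formula used in Lemma~\ref{lem:eq} follows by monotone convergence.

\end{document}
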